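# Negative eigenvalues and the limits of block model approximation for the spectral Fréchet mean of large graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferguson and Meyer approximate the sample Fréchet mean of large sparse graphs when graphs are compared through their largest adjacency eigenvalues. Their method rests on two principles: the mean graph carries the mean spectrum, and a stochastic block model with a bounded number of communities reproduces it. We determine how far these principles extend when the distance uses the $a$ largest and the $b$ most negative eigenvalues. Up to a vanishing relative error, both hold if $a=1$ or $b\le 1$, and both fail in every other case. For $a=2$ and $b\ge2$, the number of communities needed for relative accuracy $\epsilon$ lies between $\epsilon^{-(b-1)/4+o(1)}$ and $O(\epsilon^{-(b-1)/2})$. Moreover, no graph of any size has the average of the four extreme eigenvalues of two graphs modelled on the pentagon and the heptagon, even approximately.

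## 1. Introduction.

Once a distance between graphs is chosen, a set of graphs can be averaged by taking its Fréchet mean [2]. Ferguson and Meyer [1] choose the $\ell_2$ distance between the $c$ largest adjacency eigenvalues, which they assume to be nonnegative. For graphs with $n$ vertices and density $n^{-2/3}\ll\rho_n\ll1$, their algorithm relies on two statements.

* **(P1)** Every large graph is close to the Fréchet mean of a stochastic block model whose number of communities depends only on $c$ [1, Theorem 1].
* **(P2)** The retained eigenvalues of the sample Fréchet mean are close to their arithmetic mean over the sample [1, Theorem 2].

The largest eigenvalues detect groups of vertices with many internal edges. Groups with few internal edges, as in nearly multipartite networks, appear at the negative end of the spectrum. A distance meant to see both kinds of structure should retain both ends. We ask whether (P1) and (P2) survive this change.

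Throughout, we fix a sequence of densities with
$$\frac{\log n}{n}\ll\rho_n\ll1 .$$
We measure errors relative to the largest eigenvalue. This is more lenient than the additive error in [1], so it strengthens our negative results. Our positive results are claimed only on this relative scale.

The negative results come from using the negative eigenvectors to place the communities on a sphere. For certain spectra, the random walk between communities must then imitate Brownian motion, and an entropy argument shows that this takes many points. On the circle, a fifth harmonic excludes the spectrum halfway between the pentagon and the heptagon.

## 2. State of the Art.

**Relations between the two ends of the spectrum.** Buhai, Hua, Steurer and Vári-Kakas [3] showed that many large negative eigenvalues force many large positive ones. Ding, Hu, Liu and Zhou [4] sharpened this by comparing partial sums of eigenvalues. In the notation of Section 4, with $\lambda_1=1$, their Corollary 3.7 gives
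$$b\,\nu_b^2\le 1+(b-1)\lambda_2 . \tag{1}$$
We claim no novelty for (1). It describes a convex set and does not involve the order of the matrix, so by itself it contradicts neither (P1) nor (P2). Our results concern matrices for which it is nearly tight.

**Bounded realizations.** Johnson, Laffey and Loewy [5] proved that the nonzero spectrum of a symmetric nonnegative matrix of rank $r$ can be realized in order $r(r+1)/2$. For dense graphs, Paulin [6] found the feasible regions of two pairs of eigenvalues, and at most four parts realize all their points. Lu [7] proved that every locally Pareto-maximal tuple of $c$ extreme eigenvalue magnitudes of a graphon is realized with $\exp(c\log c+O(c))$ parts. Theorems 3 and 4 below show that no bound depending only on $c$ covers all feasible tuples, already for $c=4$.

**Convexity.** The set of full spectra of symmetric nonnegative matrices of a fixed order need not be convex [8]. For dense graphs, the region of the largest and smallest eigenvalue is not convex, by work of Hou and Lu described in [7, Section 1]. In our setting the order is free, all but a few eigenvalues are free, and the upper bound on edge probabilities is inactive.

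**Borrowed tools.** Testing against normalized tensor squares of a spectral embedding is an idea from the threshold rank literature [3, 9]. Our example is a weighted version of the sphere graphs used by Feige and Schechtman [10]. Grouping vertices by the direction of their embedding is used in [11]. Polynomial majorants of inner products go back to [12], and Tang [13] applied a trigonometric majorant to a pair of graph eigenvectors.

## 3. Main Contributions.

We identify exactly the truncations for which (P1) and (P2) hold. Where (P1) fails, we prove that the number of communities is at least a power of $1/\epsilon$ whose exponent grows linearly with $b$. For $a=2$ we determine this exponent within a factor of two. The lower bound allows arbitrary community sizes and edge probabilities. Where (P2) fails, it fails for a sample of two graphs, by an amount proportional to their average degree.

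## 4. Notations.

For a symmetric matrix or compact self-adjoint operator $B$, let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues. Let $\nu_1\ge\nu_2\ge\cdots$ be the absolute values of its negative eigenvalues. Both lists count multiplicities and are padded with zeros. We identify a graph with its adjacency matrix.

**Definition 1.** For $a\ge1$, $b\ge0$ and $c=a+b$, set
$$\sigma_{a,b}(B)=(\lambda_1,\dots,\lambda_a;\nu_1,\dots,\nu_b),\qquad d_{a,b}(G,G')=\|\sigma_{a,b}(G)-\sigma_{a,b}(G')\|_2 .$$

We write $\sigma$ when $a$ and $b$ are clear. The setting of [1] is $b=0$.

We denote by $\mathcal N_k$ the set of symmetric $k\times k$ matrices with nonnegative entries. Smaller matrices are included by padding with zeros. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

A sequence of $n$-vertex graphs $G_n$ *has density* $\rho_n$ if $G_n$ has $(1+o(1))\rho_n\binom n2$ edges. In that case $(1-o(1))n\rho_n\le\lambda_1(G_n)\le(1+o(1))n\sqrt{\rho_n}$, and so
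$$\log n\ll\lambda_1(G_n)\ll n. \tag{2}$$

### 4.1. Stochastic Block Models

**Definition 2.** A stochastic block model $\mu$ with $k$ communities consists of a partition of the vertices into classes of sizes $n_1,\dots,n_k$ and a symmetric matrix $(p_{ij})$ with entries in $[0,1]$. Distinct vertices in classes $i$ and $j$ are joined independently with probability $p_{ij}$. We set
$$B_\mu=(\sqrt{n_in_j}\,p_{ij})\in\mathcal N_k,\qquad \Delta_\mu=\max_i\sum_j n_jp_{ij}.$$

## 5. The Fréchet mean and sample Fréchet mean

**Definition 3.** A Fréchet mean $G_\mu^*$ is an $n$-vertex graph $G$ minimizing $\mathbb E\,d_{a,b}^2(G,G_\mu)$, where $G_\mu$ has law $\mu$. A sample Fréchet mean $G_N^*$ of $G^{(1)},\dots,G^{(N)}$ minimizes $\frac1N\sum_i d_{a,b}^2(G,G^{(i)})$.

Let $\bar\sigma=\frac1N\sum_i\sigma(G^{(i)})$, and let $\bar\lambda_1$ be its first coordinate. Expanding the squares shows that $\sigma(G_N^*)$ is a nearest point to $\bar\sigma$ among the spectra of $n$-vertex graphs. Likewise $\sigma(G^*_\mu)$ is a nearest point to $\mathbb E\,\sigma(G_\mu)$.

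All our statements hold for every choice of minimizer. There are finitely many graphs on $n$ vertices. Hence, for independent samples from $\mu$, almost surely every $G_N^*$ with $N$ large is a Fréchet mean of $\mu$. We may therefore use $G^*_\mu$ in place of the limit $N\to\infty$ taken in [1].

## 6. Limits to the approximation of the sample Fréchet mean.

We state the two main theorems first, followed by the three results on matrices from which their negative parts follow.

**Definition 4.** Let $K_{a,b}(\epsilon)$ be the least $k$ with the following property. For every sequence $G_n$ of density $\rho_n$, there are stochastic block models $\mu_n$ with at most $k$ communities such that
$$\limsup_{n\to\infty}\frac{d_{a,b}(G_n,G^*_{\mu_n})}{\lambda_1(G_n)}\le\epsilon .$$

**Theorem 1 (The number of communities).**

1. *If $a=1$ or $b\le1$, then $K_{a,b}(\epsilon)\le 2c$ for every $\epsilon\ge0$.*
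2. *If $a,b\ge2$, then for all sufficiently small $\epsilon>0$,*
$$K_{a,b}(\epsilon)\ \ge\ \frac{\epsilon^{-(b-1)/4}}{C_b\,\log^{3(b-1)}(1/\epsilon)} .$$
3. *If $a,b\ge2$ and $0<\epsilon<1$, then $K_{2,b}(\epsilon)\le C_b\,\epsilon^{-(b-1)/2}$ and $K_{a,b}(\epsilon)\le C_c\,\epsilon^{-(c-1)/2}$.*

*The constants depend only on their subscripts.*

*Proof.* See Appendix B for parts 1 and 3, and Appendix C for part 2.

A graph is a sample Fréchet mean of the sample consisting of itself. Part 2 therefore also limits the approximation of sample means in [1, Corollary 1].

**Theorem 2 (The spectrum of the sample Fréchet mean).**

1. *Let $a=1$ or $b\le1$. For any samples with $\log n\ll\bar\lambda_1\ll n$,*
$$\|\sigma(G_N^*)-\bar\sigma\|_2=O\Big(\sqrt{\bar\lambda_1\log n}\Big)=o(\bar\lambda_1).$$
2. *Let $a,b\ge2$. There are two sequences $G_n^{(1)},G_n^{(2)}$ of density $\rho_n$, with $\bar\lambda_1\sim n\rho_n$, such that for large $n$ every graph $H$ of any size satisfies*
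$$\|\sigma(H)-\bar\sigma\|_2\ge10^{-5}\,\bar\lambda_1 .$$
*In particular, this holds for their sample Fréchet mean.*

*Proof.* See Appendix B for part 1, and Appendix D for part 2.

For $b\ge2$ and a matrix or operator with $\lambda_1=1$, define
$$\nu=\frac{\nu_1+\dots+\nu_b}{b},\qquad \gamma=1-\nu,\qquad \delta=\frac{1+(b-1)\lambda_2}{b}-\nu^2 . \tag{3}$$
The quantity $\delta$ is the slack in the averaged form of (1).

**Theorem 3 (Nearly extremal matrices are large).** *For $b\ge2$ and $C_0>0$ there are $C,\gamma_0>0$ with the following property. If $B\in\mathcal N_k$ has $\lambda_1=1$, $0<\gamma<\gamma_0$ and*
$$\delta+(\nu_1-\nu_b)^2\le \frac{C_0\,\gamma^2}{\log^4(1/\gamma)},$$
*then $k\ge C^{-1}\big(\gamma\log^4(1/\gamma)\big)^{-(b-1)/2}$.*

*Proof.* See Appendix C, Steps 1 to 3.

For $b=2$ this is sharp up to the logarithm. Indeed, half the adjacency matrix of an odd $k$-cycle has $\delta=0$, $\nu_1=\nu_2$ and $\gamma\sim\pi^2/(2k^2)$.

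The next example meets the hypothesis for every $b$. Let $\alpha>0$ be small, and let $V$ be uniform on $[1,1+\log^{-2}(1/\alpha)]$. From $x\in S^{b-1}$, move a geodesic distance $\alpha V$ in a uniformly random direction, reaching $y$. Define $\mathcal T_\alpha f(x)=\mathbb E f(-y)$. This operator has a bounded, nonnegative, symmetric kernel.

**Theorem 4 (A nearly extremal kernel).** *Fix $b\ge2$. For small $\alpha$, the operator $\mathcal T_\alpha$ has $\lambda_1=1$ and $\nu_1=\dots=\nu_b$. As $\alpha\to0$,*
$$\gamma\sim\alpha^2/2,\qquad \delta=O\big(\alpha^4\log^{-4}(1/\alpha)\big).$$

*Proof.* See Appendix C, Step 4.

**Theorem 5 (A gap between the pentagon and the heptagon).** *No symmetric nonnegative matrix, of any order, satisfies*
$$\lambda_1=1,\qquad\lambda_2\le0.4663,\qquad 0.85495\le\nu_2\le\nu_1\le0.85505 .$$

*Proof.* See Appendix D.

**Remark 1.** The retained eigenvalues are assumed distinct in [1]. This assumption does not restore (P1) or (P2). Both counterexamples tolerate small perturbations of the underlying matrices, and matrices with simple spectrum are dense in $\mathcal N_k$.

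### 6.1. Summary and Algorithm

When $a=1$ or $b\le1$, one may still average the spectra and fit a small block model. Otherwise the model must grow with the required accuracy. The following procedure attains the upper bound of Theorem 1 for $a=2$.

**Algorithm 1 (A block model for a given graph).** The input is an adjacency matrix $A$, an integer $b$ and an accuracy $\epsilon$.

1. Embed each vertex $i$ as a vector $u_i$, using orthonormal eigenvectors for the nonzero values among $-\nu_1,\dots,-\nu_b$.
2. Group the vertices with $u_i\ne0$ into cells of radius $h$ according to $u_i/|u_i|$, where $3b^{3/2}h^2=\epsilon$.
3. For each cell $s$, let $e_s$ be the unit vector supported on the cell and proportional there to $(|u_i|)$. Form $B'=(e_s^TAe_{s'})$, with unit Perron vector $\phi$.
4. Set $B=\big(B'+(\lambda_1(A)-\lambda_1(B'))\phi\phi^T\big)\oplus(\lambda_2(A))$.
5. Return the model with nearly equal communities and $p_{ij}=B_{ij}/\sqrt{n_in_j}$.

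## 7. Application to Graph Valued Regression

Fréchet regression [14] minimizes a weighted sum of squared distances, with weights of average one. For $d_{a,b}$ it returns a graph whose spectrum is nearest to the value of the least squares line through the observed spectra. The experiments in [1] produce graphs that follow this line in all retained eigenvalues at once.

With two eigenvalues at each end, this can be impossible. Observe the two graphs of Theorem 2 at times $0$ and $1$. At time $1/2$ the line passes through $\bar\sigma$, and every graph misses it by at least $10^{-5}\bar\lambda_1$.

## 8. Conclusion.

On the relative scale, the approach of [1] accommodates one negative eigenvalue, or any number of them if only one positive eigenvalue is kept. Two eigenvalues at each end break both of its principles. The exact exponent of $K_{2,b}(\epsilon)$ remains open, and we have not optimized the constant $10^{-5}$.

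# Appendix

Appendix A lists the standard facts we use. Appendix B passes between graphs and matrices and proves the positive results. Appendix C proves the lower bound on the number of communities. Appendix D treats the pentagon and the heptagon.

## Appendix A. Classic Results

**A1 (Weyl, Courant–Fischer).** We have $\|\sigma(B)-\sigma(B')\|_\infty\le\|B-B'\|$. If $\Pi$ is an orthogonal projection, then $\sigma(\Pi B\Pi)\le\sigma(B)$ coordinatewise.

**A2 (Perron–Frobenius).** If $B\in\mathcal N_k$, then $\|B\|=\lambda_1$, and $\lambda_1$ has a nonnegative unit eigenvector.

**A3 (Matrix Bernstein [15, Theorem 6.1.1]).** If $A$ is a random $n$-vertex graph with independent edges and expected degrees at most $\Delta$, then
$$\mathbb E\|A-\mathbb EA\|\le\sqrt{2\Delta\log (2n)}+\tfrac13\log (2n).$$

**A4 (Spherical harmonics [16, Chapter 2], [17, §§4.7, 4.9]).** Let $P_\ell$ be the Gegenbauer polynomial of $S^{b-1}$, normalized by $P_\ell(1)=1$. For $b=2$ it is the Chebyshev polynomial. Averaging over the points at distance $\theta$ multiplies each harmonic of degree $\ell$ by $P_\ell(\cos\theta)$. The harmonics span $L^2$, and those of degree one form a space of dimension $b$. We have
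$$P_1(t)=t,\qquad P_2(t)=\frac{bt^2-1}{b-1}.$$
The cosine coefficients of $P_\ell(\cos\theta)$ are nonnegative. Thus $P_\ell(\cos\theta)=\mathbb E\cos(J\theta)$ for a random integer $J\in[0,\ell]$, with
$$\mathbb EJ^2=P_\ell'(1)=\beta_\ell:=\frac{\ell(\ell+b-2)}{b-1}.$$

## Appendix B. Proof of the positive results

### Step 1: Passing between models and matrices

**Lemma 1.** *For every stochastic block model $\mu$,*
$$\|\sigma(G^*_\mu)-\sigma(B_\mu)\|_2\le C_c\big(\sqrt{\Delta_\mu\log n}+\log n\big).$$
*The same bound holds for $\mathbb E\|\sigma(G_\mu)-\sigma(B_\mu)\|_2$.*

*Proof.* Let $W$ be the $n\times n$ block matrix with values $p_{ij}$, diagonal included. It has the same nonzero eigenvalues as $B_\mu$, and $\|W-\mathbb EG_\mu\|\le1$. By A1 and A3, $e=\mathbb E\|\sigma(G_\mu)-\sigma(B_\mu)\|_2$ obeys the bound. The nearest point property gives
$$\|\sigma(G_\mu^*)-\mathbb E\sigma(G_\mu)\|_2\le\mathbb E\|\sigma(G_\mu)-\mathbb E\sigma(G_\mu)\|_2\le2e.$$
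Hence $\|\sigma(G^*_\mu)-\sigma(B_\mu)\|_2\le3e$. ∎

**Lemma 2.** *Fix $k$. Let $B_n\in\mathcal N_k$ satisfy $\|B_n\|\le\theta_n$, where $\log n\ll\theta_n\ll n$. For large $n$ there is a model $\mu_n$ with $k$ communities such that $\sigma(G^*_{\mu_n})=\sigma(B_n)+O(\sqrt{\theta_n\log n})$.*

*Proof.* Take sizes differing by at most one, and $p_{ij}=(B_n)_{ij}/\sqrt{n_in_j}\le2k\theta_n/n\le1$. Then $B_{\mu_n}=B_n$ and $\Delta_{\mu_n}\le2k\theta_n$. Apply Lemma 1. ∎

**Lemma 3.** *Let $B\in\mathcal N_k$ be nonzero, and let $m=m_n$ be integers with $n\sqrt{\rho_n}\le m\le n/k$. Put $\theta_n=n^2\rho_n/(m\sum_{ij}B_{ij})$. There are graphs $G_n$ of density $\rho_n$ with $\sigma(G_n)/\theta_n\to\sigma(B)$.*

*Proof.* Take $k$ communities of size $m$, and leave the other vertices isolated. Put $p_{ij}=\theta_nB_{ij}/m\le n^2\rho_n/m^2\le1$. The number of edges has mean $(1+o(1))n^2\rho_n/2$, and its variance is at most its mean. Also $\Delta_\mu=O(\theta_n)$ and $\theta_n\gg\log n$. By Lemma 1 and the inequalities of Markov and Chebyshev, a sample from this model has both required properties with probability tending to one. ∎

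### Step 2: Part 1 of Theorems 1 and 2

By A2, the spectrum of every graph lies in the convex cone
$$\mathcal C=\{\lambda_1\ge\dots\ge\lambda_a\ge0,\quad\lambda_1\ge\nu_1\ge\dots\ge\nu_b\ge0\}.$$
If $b\le1$ or $a=1$, every point of $\mathcal C$ equals $\sigma(B)$ for some $B\in\mathcal N_{2c}$. In the two cases take, respectively,
$$\frac12\begin{pmatrix}\lambda_1-\nu_1&\lambda_1+\nu_1\\ \lambda_1+\nu_1&\lambda_1-\nu_1\end{pmatrix}\oplus\operatorname{diag}(\lambda_2,\dots,\lambda_a),\qquad (\lambda_1)\oplus\bigoplus_{j=1}^b\begin{pmatrix}0&\nu_j\\ \nu_j&0\end{pmatrix},$$
with $\nu_1=0$ if $b=0$.

Applying Lemma 2 to the point $\sigma(G_n)$, and using (2), proves Theorem 1(1). Applying it to $\bar\sigma\in\mathcal C$ gives a graph whose spectrum is within $O(\sqrt{\bar\lambda_1\log n})$ of $\bar\sigma$. The spectrum of $G_N^*$ is at least as close, which proves Theorem 2(1). ∎

### Step 3: Part 3 of Theorem 1

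Scale the adjacency matrix $A$ so that $\lambda_1=1$. Let $U$ have $m$ orthonormal eigenvectors of $A$ as columns, and let $u_i$ be its rows. For $0<h<1$, partition $S^{m-1}$ into $O_m(h^{1-m})$ cells, with cell $s$ within distance $h$ of a point $z_s$.

Define $e_s$ and $B'$ as in Algorithm 1, omitting empty cells. Let $\Pi$ be the projection onto the span of the $e_s$. Then $B'$ is nonnegative, and $\sigma(B')=\sigma(\Pi A\Pi)\le\sigma(A)$.

Replace each nonzero row $u_i$ by $|u_i|z_s$, where $s$ is its cell. The resulting matrix has its columns in the range of $\Pi$, and it is within $h\sqrt m$ of $U$ in Frobenius norm. Hence $|f-\Pi f|\le h\sqrt m\,|f|$ for all $f$ in the column space of $U$.

This space is invariant under $A$. For a unit vector $f$ in it, put $e=f-\Pi f$. Then
$$|\langle f,\Pi A\Pi f\rangle-\langle f,Af\rangle|\le2|\langle (I-\Pi)Af,e\rangle|+|\langle e,Ae\rangle|\le3mh^2 .$$
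By Courant–Fischer, if $U$ contains eigenvectors for $-\nu_1,\dots,-\nu_j$, then $\nu_j(B')\ge\nu_j(A)-3mh^2$. The same holds at the positive end.

For general $a$, use the eigenvectors of all nonzero coordinates of $\sigma(A)$. Then $m\le c$, and we take $3c^{3/2}h^2=\epsilon$.

For $a=2$, use only the negative ones. Then $1\le m\le b$, and we take $3b^{3/2}h^2=\epsilon$. The matrix $B$ in step 4 of Algorithm 1 is nonnegative and has the same negative eigenvalues as $B'$. Since $\lambda_2(B')\le\lambda_2(A)$, its two largest eigenvalues are exactly $\lambda_1(A)$ and $\lambda_2(A)$.

In both cases we obtain a matrix of the required order and of norm at most one, whose truncated spectrum is within $\epsilon$ of $\sigma(A)$. Undo the scaling and apply Lemma 2. ∎

## Appendix C. Proof of the lower bound in Theorem 1

The argument has five steps.

1. We prove (1) with explicit remainder terms.
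2. Small remainders give a walk on the sphere with the drift and covariance of Brownian motion.
3. Such a walk needs many points, which proves Theorem 3.
4. We compute the spectrum of $\mathcal T_\alpha$, which proves Theorem 4.
5. We transfer the result to graphs.

### Step 1: The inequality with its remainder

Let $B\in\mathcal N_k$ have $\lambda_1=1$ and $\nu_b>0$. Let $U$ have as columns orthonormal eigenvectors for $-\nu_1,\dots,-\nu_b$. Write row $i$ of $U/\sqrt b$ as $r_ix_i$, with $r_i\ge0$ and $x_i\in S^{b-1}$. When $r_i=0$, choose $x_i$ arbitrarily. Set
$$w_{ij}=B_{ij}r_ir_j,\qquad t_{ij}=-\langle x_i,x_j\rangle,\qquad S_m=\sum_{i,j}w_{ij}t_{ij}^m .$$
Orthonormality and the eigenvector equations give
$$\sum_ir_i^2x_ix_i^T=\frac Ib,\qquad \sum_jw_{ij}x_j=-r_i^2\operatorname{diag}(\nu_1,\dots,\nu_b)\,x_i . \tag{4}$$
In particular $|r|=1$, $S_0=r^TBr\le1$ and $S_1=\nu$.

Let $Q$ be the $k\times b^2$ matrix with rows $Q_i=r_i(x_ix_i^T-I/b)$. Let $\phi$ be a unit Perron vector of $B$, and put
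$$R=\lambda_2I+(1-\lambda_2)\phi\phi^T-B,\qquad\text{so that}\quad 0\preceq R\preceq2I .$$

**Lemma 4.** *We have $(1-\lambda_2)|Q^T\phi|^2\le(1-S_0)/b$ and $S_2\le(1+(b-1)\lambda_2)/b$. Moreover,*
$$\sum_{i,j}w_{ij}(t_{ij}-\nu)^2+\nu^2(1-S_0)+\operatorname{tr}(Q^TRQ)\le\delta . \tag{5}$$

*Proof.* Let $H$ be a $b\times b$ matrix with traceless part $H_0$. By (4),
$$\sum_i\langle Q_i,H\rangle^2=\sum_ir_i^2(x_i^TH_0x_i)^2\le\sum_ir_i^2|H_0x_i|^2=\|H_0\|_F^2/b .$$
Thus $\|Q\|^2\le1/b$. Since $Q^Tr=0$, we get $|Q^T\phi|^2\le(1-\langle r,\phi\rangle^2)/b$. The inequality $r^TRr\ge0$ reads $(1-\lambda_2)(1-\langle r,\phi\rangle^2)\le1-S_0$. This proves the first claim.

Next, $\|Q\|_F^2=1-1/b$ and $\operatorname{tr}(Q^TBQ)=S_2-S_0/b$. Therefore
$$0\le\operatorname{tr}(Q^TRQ)\le\lambda_2\Big(1-\frac1b\Big)+\frac{1-S_0}b-S_2+\frac{S_0}b=\frac{1+(b-1)\lambda_2}b-S_2 .$$
This proves the second claim. To obtain (5), add the identity $\sum w_{ij}(t_{ij}-\nu)^2+\nu^2(1-S_0)=S_2-\nu^2$. ∎

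### Step 2: Drift and covariance

Assume the hypotheses of Theorem 3, and put $\eta=\log^{-2}(1/\gamma)$. Implied constants now depend on $b$ and $C_0$. For small $\gamma_0$ we have $\gamma\le\eta\le1$ and $\nu_b\ge1-b\gamma\ge1/2$. So Lemma 4 applies, $\delta\ge0$, and $1-S_0\le4\delta$.

Write $Y_i\approx Y_i'$ when $\sum_i\|Y_i-Y_i'\|=O(\eta\gamma)$. Since $0\preceq I-B\preceq2I$ and $0\preceq R\preceq2I$, Lemma 4 gives
$$|(I-B)r|\le\sqrt{2(1-S_0)}=O(\eta\gamma),$$
$$\|(B-\lambda_2I)Q\|_F\le\|RQ\|_F+(1-\lambda_2)|Q^T\phi|=O(\sqrt\delta)=O(\eta\gamma).$$
Multiply row $i$ of each expression by $r_i$ and use Cauchy–Schwarz. Together with (4) and $\nu_1-\nu_b=O(\eta\gamma)$, this yields
$$\sum_jw_{ij}\approx r_i^2,\qquad\sum_jw_{ij}x_j\approx-\nu r_i^2x_i,\qquad\sum_jw_{ij}x_jx_j^T\approx r_i^2\Big(\lambda_2x_ix_i^T+\frac{1-\lambda_2}bI\Big).$$

Let $\xi_{ij}=-x_j-x_i$ be the step from $x_i$ to $-x_j$. By (3),
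$$1-\lambda_2=\frac b{b-1}(1-\nu^2-\delta)=\frac{2b\gamma}{b-1}+O(\gamma^2).$$
Expanding $\xi_{ij}$ and $\xi_{ij}\xi_{ij}^T$ now gives
$$\sum_jw_{ij}\xi_{ij}\approx-\gamma r_i^2x_i,\qquad\sum_jw_{ij}\xi_{ij}\xi_{ij}^T\approx\frac{2\gamma}{b-1}\,r_i^2\,(I-x_ix_i^T). \tag{6}$$

Finally, $|\xi_{ij}|^2=2(1-t_{ij})$, so (5) gives $\sum w_{ij}|\xi_{ij}|^4\le8(\delta+\gamma^2)$. Taking the trace in (6) and using Cauchy–Schwarz, we obtain
$$\sum_{i,j} w_{ij}|\xi_{ij}|^2=2\gamma+O(\eta\gamma),\qquad\sum_{i,j} w_{ij}|\xi_{ij}|^3=O(\gamma^{3/2}). \tag{7}$$

### Step 3: Counting points at every scale

Let $X$ be the list of the $2k$ points $\pm x_j$, and let $L=\log(2k)\ge1$. For $\kappa\ge1$, define
$$F_\kappa(x)=\sum_{z\in X}e^{-\kappa|x-z|^2/2},\qquad H(\kappa)=\sum_ir_i^2\log F_\kappa(x_i).$$
The function $F_\kappa$ is even, and $1\le F_\kappa(x_i)\le2k$. Hence $0\le H\le L$. We will show that $H$ decreases at rate almost $(b-1)/2$ in $\log\kappa$.

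Under $\mathbb E_i$, choose $z\in X$ with probability $e^{-\kappa|x_i-z|^2/2}/F_\kappa(x_i)$, and put $Z=\sqrt\kappa\,(z-x_i)$. Then
$$M(\kappa):=\sum_ir_i^2\,\mathbb E_i|Z|^2=-2\kappa H'(\kappa).$$
We have $\mathbb E_ie^{|Z|^2/2}=2k/F_\kappa(x_i)\le e^L$. By Jensen's inequality, $\mathbb E_i|Z|^2\le2L$, and $Y=|Z|/\sqrt L$ satisfies $\mathbb E_ie^{Y^2/2}\le e$.

We claim that, with an absolute constant $C$, every $s\in\mathbb R^b$ satisfies
$$\log\mathbb E_ie^{\langle s,Z\rangle}\le\mathbb E_i\langle s,Z\rangle+\tfrac12\mathbb E_i\langle s,Z\rangle^2+C|s|^3L^{3/2}. \tag{8}$$
Put $q=|s|\sqrt L$, so that $|\langle s,Z\rangle|\le qY$.

* If $q\le1$, use $\log y\le y-1$, the bound $e^v\le1+v+v^2/2+|v|^3e^{|v|}$, and $\mathbb E_iY^3e^Y=O(1)$.
* If $q>1$, then $qY\le(q^2+Y^2)/2$ bounds the left side by $q^2/2+1$. The first two terms on the right sum to at least $-\sqrt2q$, so $C=3$ suffices.

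Since $F_\kappa(x_j)=F_\kappa(x_i+\xi_{ij})$, we have
$$\log F_\kappa(x_j)-\log F_\kappa(x_i)=-\frac\kappa2|\xi_{ij}|^2+\log\mathbb E_ie^{\langle\sqrt\kappa\,\xi_{ij},Z\rangle}.$$
Multiply by $w_{ij}$ and sum over $i,j$. The left side vanishes because $w$ is symmetric. On the right, apply (8) and then (6) and (7). There are four contributions.

* The term $-\frac\kappa2|\xi_{ij}|^2$ contributes $-\kappa\gamma+O(\kappa\eta\gamma)$.
* Since $-\sqrt\kappa\langle x_i,Z\rangle=|Z|^2/2$, the linear term contributes $\gamma M/2+O(\eta\gamma\sqrt{\kappa L})$. Here $M/2\le L$.
* The quadratic term contributes at most $\kappa\gamma M/(b-1)+O(\kappa\eta\gamma L)$.
* The cubic term contributes $O((\kappa\gamma L)^{3/2})$.

Dividing by $\kappa\gamma$ gives
$$\frac{M(\kappa)}{b-1}\ge1-\frac L\kappa-O\big(\eta L+\sqrt{\kappa\gamma}\,L^{3/2}\big). \tag{9}$$

If $L>b\log(1/\gamma)$, Theorem 3 already holds. Otherwise take $\kappa_1=L$ and $\kappa_2=1/(\gamma L^3)$. For small $\gamma_0$ we have $\kappa_1<\kappa_2$. Integrate (9) against $d\kappa/\kappa$ over this interval. The three error terms integrate to at most $1$, $O(\eta L\log(1/\gamma))=O(1)$, and $O(1)$. Therefore
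$$\log(2k)=L\ge H(\kappa_1)-H(\kappa_2)\ge\frac{b-1}2\log\frac1{\gamma L^4}-O(1).$$
Substituting $L\le b\log(1/\gamma)$ on the right proves Theorem 3. ∎

### Step 4: The spectrum of the example

Put $\zeta=\log^{-2}(1/\alpha)$. By A4, the eigenvalue of $\mathcal T_\alpha$ in degree $\ell$ is
$$\tau_\ell=(-1)^\ell\,\mathbb EP_\ell(\cos\alpha V)=(-1)^\ell\,\mathbb E\cos(J\alpha V),$$
with $J$ independent of $V$. For small $\alpha$ we have $\tau_0=1$, $0<\tau_2<-\tau_1<1$, and
$$1-\tau_2\le\beta_2\alpha^2(1+\zeta)^2/2 .$$
We show that $|\tau_\ell|<\tau_2$ for every $\ell\ge3$.

Suppose $\ell\alpha\le1/2$. Then $0\le J\alpha V\le1$, and on this range $0\le\cos y\le1-\frac{11}{24}y^2$. Since $\beta_\ell\ge\frac32\beta_2$,
$$1-|\tau_\ell|\ge\tfrac{11}{16}\beta_2\alpha^2>1-\tau_2 .$$

Suppose $\ell\alpha>1/2$. Since $J\le\ell$ and $\mathbb EJ^2\ge\ell^2/b$, we have $J^2\ge\ell^2/(2b)$ with probability at least $1/(2b)$. On that event $y=J\alpha\zeta/2\ge\zeta/\sqrt{32b}$, and
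$$|\mathbb E_V\cos(J\alpha V)|\le\frac{|\sin y|}{y}\le1-\frac{\min(y^2,1)}7 .$$
Hence $1-|\tau_\ell|\ge\zeta^2/(448b^2)$, which exceeds $1-\tau_2$ for small $\alpha$.

It follows that $\lambda_2=\tau_2$ and $\nu_1=\dots=\nu_b=\mathbb E\cos\alpha V$. Thus $\gamma\sim\alpha^2/2$. The formula for $P_2$ gives $\delta=\operatorname{Var}(\cos\alpha V)=O(\alpha^4\zeta^2)$. This proves Theorem 4. ∎

### Step 5: Returning to graphs

Given a small $\epsilon$, define $\alpha$ by $\epsilon=\alpha^4\log^{-4}(1/\alpha)$. Identify the sphere with $[0,1]$ as a probability space, and average the kernel of $\mathcal T_\alpha$ over dyadic squares. These averages converge in $L^2$, hence in operator norm. By A1 there is a symmetric doubly stochastic matrix $B_0$ with
$$\|\sigma_{2,b}(B_0)-\sigma_{2,b}(\mathcal T_\alpha)\|_\infty\le\epsilon .$$

Apply Lemma 3 to $B_0$ with $m=\lceil n\sqrt{\rho_n}\rceil$. We obtain graphs $G_n$ with $\lambda_1(G_n)\sim\theta_n$, where $\theta_n$ has order $n\sqrt{\rho_n}\gg\sqrt{n\log n}$.

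Let $k=K_{a,b}(\epsilon)$, and take models $\mu_n$ as in Definition 4. Since $\Delta_{\mu_n}\le n$, the error in Lemma 1 is $o(\theta_n)$. For large $n$, the matrix $B=B_{\mu_n}/\theta_n\in\mathcal N_k$ therefore satisfies
$$\|\sigma_{2,b}(B)-\sigma_{2,b}(\mathcal T_\alpha)\|_\infty\le3\epsilon .$$

Divide $B$ by $\lambda_1(B)=1+O(\epsilon)$. By Theorem 4, the resulting matrix has $\gamma\sim\alpha^2/2$ as $\epsilon\to0$, and
$$\delta+(\nu_1-\nu_b)^2=O(\epsilon)=O\big(\gamma^2\log^{-4}(1/\gamma)\big),$$
with constants depending only on $b$. So Theorem 3 applies. Since $\gamma\log^4(1/\gamma)=O(\sqrt\epsilon\log^6(1/\epsilon))$, Theorem 1(2) follows. ∎

**Remark 2.** The graphs just used have many isolated vertices, which lets us treat all block models at once. Taking the largest allowed $m$ in Lemma 3 instead gives graphs in which all but boundedly many degrees are $(1+o(1))n\rho_n$. For these graphs the same proof applies to all models with $\Delta_{\mu_n}\log n=o((n\rho_n)^2)$. This includes every model with kernel $\rho_nf$ and $f$ bounded.

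## Appendix D. Proof of Theorem 5 and of the lower bound in Theorem 2

Suppose that $B$ satisfies the conditions of Theorem 5. We use the notation of Appendix C, Step 1, with $b=2$. We will bound one sum from below and from above, and reach a contradiction.

By Lemma 4 and Cauchy–Schwarz,
$$S_1=\nu\in[0.85495,\,0.85505],\qquad S_2\le0.73315,\qquad0.99\le S_1^2/S_2\le S_0\le1. \tag{10}$$

### Step 1: A constraint from the fifth harmonic

Regard each $x_j$ as a complex number of modulus one. Define $\varphi_{jl}$ by $e^{\mathrm i\varphi_{jl}}=-x_l\bar x_j$. Then $\cos\varphi_{jl}=t_{jl}$ and $\sin\varphi_{lj}=-\sin\varphi_{jl}$.

Let $f_j=r_jx_j^5$ and $\tilde B=B-\frac47\nu I$. Since $\frac47\nu>\lambda_2$, the matrix $\tilde B$ has only one positive eigenvalue. So the $2\times2$ matrix of its Hermitian form on the pair $r,f$ is not positive definite. Its first diagonal entry is $S_0-\frac47\nu>\frac12$, and hence its determinant is nonpositive. With $\Omega=r^T\tilde Bf$, this gives
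$$-\sum_{j,l}w_{jl}\Big(\cos5\varphi_{jl}+\frac47t_{jl}\Big)=f^*\tilde Bf\le2|\Omega|^2 . \tag{11}$$

Put $\omega=(\nu_1-\nu_2)/2\le5\cdot10^{-5}$. Multiplying the second equation in (4) by $-\bar x_j$ gives
$$\sum_lw_{jl}e^{\mathrm i\varphi_{jl}}=r_j^2(\nu+\omega\bar x_j^2).$$
Now $\Omega=\sum_jx_j^5\big(\sum_lw_{jl}-\frac47\nu r_j^2\big)$. Taking real and imaginary parts in the last display shows that $|\Omega-\Omega'|\le3\omega$, where
$$\Omega'=\sum_{j,l}w_{jl}\,x_j^5\Big(1-\frac47\cos\varphi_{jl}+2\mathrm i\sin\varphi_{jl}\Big).$$

Average the terms $(j,l)$ and $(l,j)$, using $x_l^5=-x_j^5e^{5\mathrm i\varphi_{jl}}$. This gives $|\Omega'|\le\sum w_{jl}|g(\varphi_{jl})|$, where
$$g(\varphi)=\Big(1-\frac47\cos\varphi\Big)\sin\frac{5\varphi}2-2\sin\varphi\cos\frac{5\varphi}2 .$$
With $t=\cos\varphi$, we have $g^2\le(1-\frac47t)^2+4(1-t^2)\le5.1$. By Cauchy–Schwarz and $S_0\le1$,
$$|\Omega|^2\le\sum_{j,l}w_{jl}\,g(\varphi_{jl})^2+14\omega . \tag{12}$$

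The identities
$$\sin\tfrac{5\varphi}2=(4t^2+2t-1)\sin\tfrac\varphi2,\qquad\cos\tfrac{5\varphi}2=(4t^2-2t-1)\cos\tfrac\varphi2$$
yield $98g^2=(1-t)(72t^3+8t^2-60t-7)^2$. Define
$$\begin{aligned}p(t)&=98g^2+49\cos5\varphi+28t\\&=-5184t^7+4032t^6+10512t^5-6608t^4-6436t^3+2648t^2+1064t+49 .\end{aligned}$$
Combining (11) and (12), we obtain
$$\sum_{j,l}w_{jl}\,p(t_{jl})\ge-98\cdot14\,\omega>-0.07 . \tag{13}$$

### Step 2: A quadratic majorant

Let $t_0=0.855$. Direct evaluation gives $-12.85<p(t_0)<-12.84$ and $-78<p'(t_0)<-77$. We claim that on $[-1,1]$,
$$p(t)\le q(t):=p(t_0)+p'(t_0)(t-t_0)+5500(t-t_0)^2 . \tag{14}$$

For $t\le\frac12$, we have $p(t)\le98\cdot5.1+49+14<563$, while $q(t)>680$.

For $t\ge\frac12$, it suffices by Taylor's theorem to show that $p''\le11000$ on $[\frac12,1]$. The quartic
$$p'''(t)=-1088640t^4+483840t^3+630720t^2-158592t-38616$$
has signs $-,+,-,+,+,-$ at $t=-1,-\frac12,0,\frac12,0.86,0.87$. This locates all four of its roots. So the maximum of $p''$ on $[\frac12,1]$ is attained in $[0.86,0.87]$. On that interval $p^{(4)}<0$, and therefore the maximum is at most
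$$p''(0.86)+0.01\,p'''(0.86)<10905+38<11000 .$$
This proves (14).

The sum $\sum w_{jl}q(t_{jl})$ is linear in $S_0,S_1,S_2$, and the coefficient of $S_0$ is $q(0)>0$. By (10),
$$\begin{aligned}\sum_{j,l}w_{jl}\,p(t_{jl})&\le p(t_0)+p'(t_0)(\nu-t_0)+5500\,(S_2-2t_0\nu+t_0^2)\\&\le-12.84+0.004+5500\cdot0.0022105<-0.6 .\end{aligned}$$
This contradicts (13) and proves Theorem 5. ∎

### Step 3: The two graphs

For $k=5,7$, let $B_k$ be half the adjacency matrix of the $k$-cycle. Then
$$\sigma_{2,2}(B_k)=\Big(1,\cos\frac{2\pi}k;\ \cos\frac\pi k,\cos\frac\pi k\Big).$$
The average of these two vectors is
$$v=(1,\ 0.466253\ldots;\ 0.854992\ldots,\ 0.854992\ldots).$$
Suppose a symmetric nonnegative matrix $B$ had $\|\sigma_{2,2}(B)-v\|_\infty\le2\cdot10^{-5}$. Then $B/\lambda_1(B)$ would satisfy the conditions of Theorem 5. So no such matrix exists.

Apply Lemma 3 to $B_5$ and $B_7$ with $m=\lfloor n/k\rfloor$. In both cases $\theta_n\sim n\rho_n$. For the resulting two graphs, the average of the vectors $\sigma_{2,2}$ is $n\rho_n(v+o(1))$. For any graph $H$, the matrix $H/(n\rho_n)$ is symmetric and nonnegative. Hence, whenever $a,b\ge2$,
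$$\|\sigma_{a,b}(H)-\bar\sigma\|_2\ge(2\cdot10^{-5}-o(1))\,n\rho_n,$$
uniformly in $H$. This proves Theorem 2(2). ∎
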